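# Optimal Separating Kernels for Support Estimation in High Dimension

Claude

*Autonomous unpublished manuscript*

Kernel support estimators replace the distance from a set by a reconstruction error in a feature space. We determine how faithful this replacement can be when the kernel is arbitrary. Suppose that one threshold must, for every support, accept the points within distance $\varepsilon$ and reject those at distance at least $r$. In a $d$-dimensional normed space we show that the best ratio $r/\varepsilon$ over all kernels equals a volumetric invariant of the norm, up to a power of $\log d$. For symmetric norms no logarithm is lost. The ratio is always at least of order $\sqrt d$, so no continuous translation invariant kernel is separating on an infinite dimensional normed space. For a convex domain whose position in a Hilbert space is unknown, we identify the best ratio up to absolute constants. It is given by a local Gaussian width, and the Abel kernel attains it.

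**Keywords: support estimation, Kernel PCA, separating kernels, Gaussian width, vector balancing**

## 1. INTRODUCTION

The estimator of Devroye and Wise [1] assigns a point to the support of a distribution when it is close to the sample. Kernel Principal Component Analysis (KPCA) uses instead the distance from an affine subspace of a feature space [2]. Rudi, De Vito, Verri and Odone [3] proved that KPCA and its spectral variants are consistent in the Hausdorff distance. Their key hypothesis is the *separating condition* of De Vito, Rosasco and Toigo [4], which says that every point outside the support has a positive reconstruction error.

These algorithms are intended for high dimensional data, where positivity alone says little. The error of a distant anomaly may be smaller than the error caused by a slight perturbation of a normal point. One would like to know whether a good kernel prevents this, and which kernel is best. We answer both questions by optimizing over all kernels.

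Section 2 fixes the notation, and section 3 introduces a quantitative separating condition. Section 4 contains the two theorems, and section 5 lists kernels attaining the bounds. The Appendix proves a unique continuation estimate needed for the second theorem.

### 1.1. Sketch of the Main Results and Previous Works

For a feature map $\Phi$ and a support $C$, the decision function of [3] converges to

$$F_C(x)=\operatorname{dist}\big(\Phi(x),\overline{\operatorname{aff}}\,\Phi(C)\big).\tag{1}$$

We call $\Phi$ *$(\varepsilon,r)$-separating* if, for a single $\tau$ and all $C$, the set $\{F_C\le\tau\}$ lies between the $\varepsilon$-neighborhood and the $r$-neighborhood of $C$. For the distance function itself, $r/\varepsilon$ can be arbitrarily close to one. For kernels we obtain the following orders.

| Input space | Best $r/\varepsilon$ over all kernels |
|---|---|
| any $d$-dimensional normed space $E$ | $\kappa(E)$, defined in (2), up to $\log^{5/2}(2d)$ |
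| $\ell_p^d$, $1\le p\le\infty$ | $d^{\max(1/2,\,1/p)}$ |
| convex $\mathcal D$ in unknown position in a Hilbert space | $\sup_x w(\mathcal D\cap B(x,r))/r$, with $w$ the Gaussian width |

The lower bounds assume no invariance, decay or differentiability of the kernel.

Two lines of earlier work are closest. The first regards $F_C(x)$ as the prediction error of a Gaussian field. Lévy [5] discovered that Brownian motion indexed by a Hilbert space is determined by its values on a ball. Related results concern other isotropic fields [6, 7], and McKean [8] studied the finite dimensional case. These works treat particular, highly symmetric covariances.

The second line concerns partitions. Zahradník [9] showed that infinite dimensional normed spaces have no uniformly $\ell_1$-continuous partitions of unity with uniformly bounded supports. Charikar et al. [10] and Naor [11] bounded the quality of random partitions, and the volumetric lower bound in [11] is the analogue of ours. Partitions give compactly supported kernels, whereas a general kernel can separate through cancellations. Coarse geometry has tools for such cancellations, but they require bounded geometry [12]. To our knowledge, the optimal order over all kernels was not known even for the Euclidean norm.

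Our constructions adapt known ideas. The proof of Theorem 1(b) follows the trace duality argument of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [13]. Theorem 2(b) combines Chentsov's representation of Lévy's Brownian motion [14] with its classical invariance under inversion. It is related to Meckes' bound on magnitude by intrinsic volumes [15]. The main contributions are the lower bounds, Theorems 1(a) and 2(a).

## 2. MATHEMATICAL ASSUMPTIONS

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if the reverse also holds. The letters $c,c_i,A,A_i$ denote positive absolute constants.

### 2.1. Input Space and Feature Maps

The input space $\mathcal D$ is a subset of a real normed space $(E,\|\cdot\|_E)$. We denote by $B$ the closed unit ball, by $B(x,r)$ the closed ball of center $x$ and radius $r$, and by $\mathrm d(x,C)$ the distance from a set. Euclidean and Hilbertian norms on inputs are written $|\cdot|$.

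**Assumption 1.** *A feature map is a uniformly continuous map $\Phi$ into a real Hilbert space $(\mathcal H,\|\cdot\|)$.*

On a compact domain this is the continuity assumption of [3]. The associated kernel is $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$.

### 2.2. Two Geometric Parameters

If $\dim E=d$, set

$$\kappa(E)=\sup_{1\le k\le d}\ \sup_{v_1,\dots,v_k\in B}\ \operatorname{vol}\Big\{t\in\mathbb R^k:\Big\|\sum_i t_iv_i\Big\|_E\le1\Big\}^{-1/k}.\tag{2}$$

This is the volume lower bound of vector balancing theory [13]. To estimate it we use the following identity for independent, identically distributed vectors in $\mathbb R^k$:

$$\mathbb E\det(v_1,\dots,v_k)^2=k!\,\det\mathbb E[v_1v_1^\top].\tag{3}$$

For every norm,

$$\sqrt d\lesssim\kappa(E)\le d.\tag{4}$$

The upper bound holds because the set in (2) contains the unit ball of $\ell_1^k$. For the lower bound, John's theorem gives coordinates in which $B$ lies in the Euclidean unit ball and carries a probability measure with second moment matrix $I/d$. By (3), some $v_1,\dots,v_d\in B$ have determinant at least $e^{-d/2}$ in modulus, while $\operatorname{vol}(B)^{1/d}\lesssim d^{-1/2}$.

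If $E$ is a Hilbert space, let $(Z_x)$ be the centered Gaussian process with covariance $\langle x,y\rangle$. The Gaussian width $w(L)$ is the supremum of $\mathbb E\max_{x\in L'}Z_x$ over the finite sets $L'\subset L$. The local width of $\mathcal D$ is

$$W(\mathcal D,r)=\sup_{x\in\mathcal D}w\big(\mathcal D\cap B(x,r)\big).$$

## 3. THE ESTIMATOR

Let $\mathcal D$ be compact, and let the data have support $C$. Denote by $\mu$ and $T^c$ their mean and covariance in $\mathcal H$, and by $Q^c$ the projection onto $\ker T^c$. The estimators of [3] are sublevel sets of

$$x\mapsto\big\|(I-r_{m_n}(\widehat T_n^c))(\Phi(x)-\widehat\mu_n)\big\|,$$

where $r_m$ is a spectral filter. For the filters and sequences $m_n$ admitted in [3, Theorem 2], this function converges uniformly, almost surely, to $\|Q^c(\Phi(x)-\mu)\|$.

The space $\ker T^c$ is the orthogonal complement of $\{\Phi(y)-\mu:y\in C\}$. Hence the limit is (1), whichever filter is used. If $C$ is the training set, (1) is the unregularized empirical decision function. We use (1) for arbitrary domains.

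**Definition.** *A feature map is $(\varepsilon,r)$-separating on $\mathcal D$ with threshold $\tau>0$ if, for all non-empty compact $C\subset\mathcal D$ and all $x\in\mathcal D$,*

$$\mathrm d(x,C)\le\varepsilon\ \Rightarrow\ F_C(x)\le\tau,\qquad\quad \mathrm d(x,C)\ge r\ \Rightarrow\ F_C(x)>\tau .$$

The first condition is equivalent to $\|\Phi(x)-\Phi(y)\|\le\tau$ whenever $\|x-y\|_E\le\varepsilon$. The next lemma normalizes the kernel and removes the centering.

**Lemma 1.** *For $a>0$, let $\Psi$ be a feature map of the kernel $\exp(-\frac a2\|\Phi(x)-\Phi(y)\|^2)$. Then*

$$\operatorname{dist}\big(\Psi(x),\overline{\operatorname{span}}\,\Psi(C)\big)^2\ge\frac{aF_C(x)^2}{1+aF_C(x)^2}.$$

*Proof:* Translate so that $\Phi(x)=0$. We may take

$$\Psi(y)=e^{-a\|\Phi(y)\|^2/2}\bigoplus_{j\ge0}\sqrt{a^j/j!}\ \Phi(y)^{\otimes j}.$$

Given $y_i\in C$ and real $\alpha_i$, put $t=\sum_i\alpha_ie^{-a\|\Phi(y_i)\|^2/2}$. The components $j=0,1$ give

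$$\Big\|\Psi(x)-\sum_i\alpha_i\Psi(y_i)\Big\|^2\ge(1-t)^2+at^2F_C(x)^2 .$$

It remains to minimize over $t$. ∎

If $\Phi$ is $(\varepsilon,r)$-separating, the choice $a=1/(4\tau^2)$ gives unit vectors $\Psi(x)$ with non-negative scalar products such that

$$1-\langle\Psi(x),\Psi(y)\rangle\le\tfrac18\qquad\text{if }\|x-y\|_E\le\varepsilon,\tag{5a}$$

$$\Big\|\Psi(x)-\sum_i\alpha_i\Psi(y_i)\Big\|^2\ge\tfrac15\qquad\text{for all real }\alpha_i,\text{ if all }\|x-y_i\|_E\ge r.\tag{5b}$$

## 4. MAIN RESULTS

### 4.1. Arbitrary Norms

A norm on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Theorem 1.** *Let $E$ be a normed space of dimension $d$, and let $r>0$.*

*(a) If $\mathcal D\subset E$ contains a ball of radius $A_0\sqrt d\,r$, every $(\varepsilon,r)$-separating feature map on $\mathcal D$ satisfies*

$$r/\varepsilon\gtrsim\kappa(E)\gtrsim\sqrt d .$$

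*(b) Some compactly supported, translation invariant kernel is $(\varepsilon,r)$-separating on $E$ with*

$$r/\varepsilon\lesssim\kappa(E)\log^{5/2}(2d).$$

*(c) For symmetric norms, (b) holds without the logarithm, and*

$$\kappa(E)\asymp\|(1,\dots,1)\|_E\,\max_{v\in B}|v|.$$

*In particular, the optimal ratio in $\ell_p^d$ has order $d^{\max(1/2,1/p)}$.*

*Proof of (a):* We show that (5a) forces many features to lie near a subspace of small dimension, which (5b) forbids.

Write $\kappa=\kappa(E)$. Suppose that $\varepsilon\ge A_1r/\kappa$, where $A_1$ will be large. Decreasing $\varepsilon$, assume equality. Choose $v_1,\dots,v_k\in B$ for which the set in (2) has volume at most $(2/\kappa)^k$. These vectors are linearly independent.

Let $x_0$ be the center of the given ball, and identify $t\in Q=[0,\varepsilon]^k$ with $x_0+\sum t_iv_i$. By (4), $k\varepsilon\lesssim A_1\sqrt d\,r$, so $Q\subset\mathcal D$ if $A_0$ is large enough in terms of $A_1$.

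*Step 1: approximation.* Extend $\Psi$ from $Q$ to a function on $\mathbb R^k$ that is even and $2\varepsilon$-periodic in each coordinate. Its Fourier series

$$\Psi(t)=\sum_{n\in\mathbb Z^k}\psi_ne^{i\pi n\cdot t/\varepsilon}$$

has real coefficient vectors, and $\sum\|\psi_n\|^2=1$. Folding $\mathbb R^k$ onto $Q$ does not increase $\ell_1$ distances, and $\|\sum t_iv_i\|_E\le|t|_1$. Thus (5a) and Parseval's identity give

$$\sum_n\|\psi_n\|^2\big(1-\cos(\pi n\cdot h/\varepsilon)\big)\le\tfrac18+\mathbf 1_{\{|h|_1>\varepsilon\}}\qquad(h\in\mathbb R^k).\tag{6}$$

Take $h_i=\varepsilon\delta^2\zeta_i/(\pi k^2)$, where the $\zeta_i$ are independent stable variables with characteristic function $\exp(-|u|^{1/2})$. Since $\mathbb E\min(1,u|\zeta_i|)\lesssim\sqrt u$,

$$\mathbb P[|h|_1>\varepsilon]\le\sum_i\mathbb E\min(1,|h_i|/\varepsilon)\lesssim\delta .$$

Fix an absolute $\delta>0$ making this probability at most $0.01$. The expectation of the cosine in (6) is $\exp(-\frac\delta k\sum|n_i|^{1/2})$. Hence the set $\Lambda=\{n:\sum|n_i|^{1/2}\le2k/\delta\}$ satisfies

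$$\sum_{n\notin\Lambda}\|\psi_n\|^2\le\frac{0.135}{1-e^{-2}}<0.16,\qquad \#\Lambda\le\Big(e^{2/\delta}\sum_{j\in\mathbb Z}e^{-|j|^{1/2}}\Big)^k=:A_2^k .$$

Let $V=\operatorname{span}\{\psi_n:n\in\Lambda\}$. The mean of $\operatorname{dist}(\Psi(t),V)^2$ over $Q$ is below $0.16$. By Markov's inequality, the set

$$Q'=\{t\in Q:\operatorname{dist}(\Psi(t),V)^2\le0.18\}$$

has volume at least $\varepsilon^k/9$.

*Step 2: counting.* Choose a maximal family $x_1,\dots,x_N\in Q'$ with mutual $E$-distances at least $r$. The balls of radius $r$ around these points cover $Q'$, so

$$N(2r/\kappa)^k\ge\varepsilon^k/9 .$$

Apply the Gram–Schmidt procedure to $\Psi(x_1),\dots,\Psi(x_N)$. By (5b), the resulting orthonormal vectors satisfy $\langle\Psi(x_j),e_j\rangle\ge1/\sqrt5$. If $P_V$ is the projection onto $V$, it follows that

$$\|P_Ve_j\|\ge1/\sqrt5-\sqrt{0.18}>1/50 .$$

Since $\sum_j\|P_Ve_j\|^2\le\dim V$, we get $N\le2500A_2^k$. The two bounds on $N$ yield $(A_1/2)^k\le22500A_2^k$. This is false if $A_1>45000A_2$. ∎

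*Proof of (b):* By scaling, let $r=2$. Call $\phi\in H^1(\mathbb R^d)$ admissible if it is real, supported in $B$, and $\|\phi\|_2=1$. Put $J_\phi=\int\nabla\phi\,\nabla\phi^\top$. For a finite convex combination $J=\sum t_jJ_{\phi_j}$, define

$$\Phi(x)=\bigoplus_j\sqrt{t_j}\,\phi_j(\cdot-x).$$

Points at distance at least $2$ have orthonormal features, and $\|\Phi(x+v)-\Phi(x)\|^2\le v^\top Jv$. Hence $\Phi$ is separating with threshold $1/2$ and

$$r/\varepsilon=4\max_{v\in B}(v^\top Jv)^{1/2}.\tag{7}$$

By the minimax theorem, it suffices to find, for each $\Sigma$ in the compact convex set $\operatorname{conv}\{vv^\top:v\in B\}$, an admissible $\phi$ with

$$\operatorname{Tr}(J_\phi\Sigma)\lesssim\kappa^2\log^5(2d).$$

Averaging $\Sigma$ with an invertible element of this set costs a factor of two. After a change of coordinates we may therefore assume $\Sigma=I$.

Let $G$ be a standard Gaussian vector, and put $\ell(u)=(\mathbb E\|uG\|_E^2)^{1/2}$ for a matrix $u$. Choose $u$ minimizing $\ell(u)$ subject to $\|u^{-1}\|_{HS}=1$. By polar decomposition we may take $u$ positive definite.

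Let $p$ be the density of $uG$. The function $\sqrt{p(x)}\,(1-\|x\|_E/2\ell(u))_+$ has $L^2$ norm at least $1/2$. Its derivative along $v$ has norm at most $|u^{-1}v|/2+\|v\|_E/2\ell(u)$. Dilating and normalizing gives an admissible $\phi$ with

$$\|\partial_v\phi\|_2\le2\ell(u)|u^{-1}v|+2\|v\|_E .$$

Averaging over a measure on $B$ with second moment matrix $I$, we obtain $(\operatorname{Tr}J_\phi)^{1/2}\le2\ell(u)+2$.

It remains to bound $\ell(u)$. For any matrix $h$ and small $t>0$, minimality and the triangle inequality give

$$\ell(u)\le\big(\ell(u)+t\ell(h)\big)\,\|(u+th)^{-1}\|_{HS}.$$

Differentiating at $t=0$ shows that $\operatorname{Tr}(u^{-3}h)\le\ell(h)/\ell(u)$.

Pisier's $K$-convexity inequality [16, Chapter 2] states that

$$\ell(\mathbb E[YG^\top])\lesssim\log(2d)\,(\mathbb E\|Y\|_E^2)^{1/2}$$

for every $E$-valued function $Y$ of $G$. Taking for $Y$ a point of $B$ that maximizes $\langle G,u^{-3}Y\rangle$, we obtain

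$$w(u^{-3}B)\lesssim\log(2d)/\ell(u).\tag{8}$$

Let $\alpha_1\ge\dots\ge\alpha_d$ be the eigenvalues of $u^{-1}$. Since $\sum\alpha_i^2=1$, some $k$ satisfies $k\alpha_k^2\gtrsim1/\log(2d)$. Let $P$ be the projection onto the first $k$ eigenvectors.

By (3) there are $v_i\in B$ with $|\det(Pv_1,\dots,Pv_k)|\ge\sqrt{k!}$. Then (2) gives $\operatorname{vol}_k(PB)\ge\sqrt{k!}\,\kappa^{-k}$. Urysohn's inequality, $w(L)\gtrsim k\operatorname{vol}_k(L)^{1/k}$ for $L\subset\mathbb R^k$, now yields

$$w(u^{-3}B)\ge\alpha_k^3\,w(PB)\gtrsim\frac{(k\alpha_k^2)^{3/2}}{\kappa}\gtrsim\frac1{\kappa\log^{3/2}(2d)} .$$

Together with (8), this gives $\ell(u)\lesssim\kappa\log^{5/2}(2d)$. ∎

*Proof of (c):* Put $b=\|(1,\dots,1)\|_E$ and $\rho=\max_{v\in B}|v|$. The cube $[-1/b,1/b]^d$ lies in $B$. The function equal to $\prod_i\sqrt b\cos(\pi bx_i/2)$ on this cube and to zero elsewhere is admissible, with $J_\phi=(\pi b/2)^2I$. By (7) it gives $r/\varepsilon=2\pi b\rho$. Part (a) then implies $\kappa\lesssim b\rho$.

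Conversely, symmetry gives $\|x\|_E\ge b|x|_1/d$, so $\operatorname{vol}(B)^{1/d}\le2e/b$. A random signed permutation of a longest vector of $B$ has second moment matrix $\rho^2I/d$. By (3), some $d$ vectors of $B$ have determinant at least $(\rho/\sqrt e)^d$ in modulus. Thus $\kappa\gtrsim b\rho$. ∎

For $\ell_p^d$ with $p\le2$, the proof of (a) can be run with the coordinate vectors. The cube $Q$ then has diameter of order $r$, so a ball of radius a constant times $r$ is already large enough.

**Corollary 1.** *Let $K$ be a continuous translation invariant kernel on an infinite dimensional normed space $E$. For every $x$ and $r$, the vector $\Phi(x)$ lies in the closed affine hull of $\{\Phi(y):\|y-x\|_E\ge r\}$. In particular, $K$ is not separating, and its reproducing kernel Hilbert space contains no non-zero function with bounded support.*

*Proof:* The distance $\Delta$ from $\Phi(x)$ to this hull does not depend on $x$. If $\Delta>0$, continuity gives $\varepsilon>0$ such that $\Phi$ is $(\varepsilon,r)$-separating on $E$ with threshold $\Delta/2$. Restricting to subspaces of growing dimension contradicts Theorem 1(a). ∎

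Thus every stationary, mean square continuous field on such a space is determined by its values outside any bounded set. This form of Lévy's determinism needs neither isotropy nor a Hilbert norm.

### 4.2. Convex Domains in Unknown Position

Data often occupy a small part of the ambient space. We now fix the shape of the domain, and require the kernel to be chosen without knowing its position. A *copy* of $\mathcal D$ is its image under a surjective affine isometry of $E$.

**Theorem 2.** *Let $E$ be a Hilbert space of any dimension. Let $\mathcal D\subset E$ be convex with diameter greater than $4r$, and put $W=W(\mathcal D,r)$.*

*(a) If a feature map on $E$ is $(\varepsilon,r)$-separating on every copy of $\mathcal D$ with the same threshold, then $r/\varepsilon\gtrsim W/r$. If $W=\infty$, no such map exists.*

*(b) If $W<\infty$, the Abel kernel $e^{-\gamma|x-y|}$ with $\gamma=W/r^2$ has this property with $r/\varepsilon=5W/r$ and $\tau^2=2/5$.*

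The proof of (a) uses a unique continuation estimate. Let $\theta$ be uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$, and put $\Omega(v)=\mathbb Ee^{i\langle\theta,v\rangle}$. Given a probability measure $m$ on $[0,\infty)$, consider functions of the form

$$f=\int f_s\,dm(s),\qquad f_s(y)=\mathbb E\big[H(s,\theta)e^{is\langle\theta,y\rangle}\big],\qquad\int\mathbb E|H(s,\theta)|^2dm(s)\le1.\tag{9}$$

Fix the interval $\mathcal I=[1.05,1.15]$.

**Proposition 1.** *Let $L$ be a compact convex subset of the unit ball of $\mathbb R^D$ with $w(L)\ge A_3$. If a function of the form (9) vanishes on a neighborhood of $\{\lambda y:\lambda\in\mathcal I,\ y\in L\}$, then*

$$|f(0)|\le\tfrac1{30}+m\big((c_1w(L),\infty)\big)^{1/2}.$$

The Appendix proves this proposition. It also proves that $|\Omega(v)|\le2/|v|^2$ for $D\ge6$, see (10).

*Proof of Theorem 2(a):* Rescale so that $r=1/2$. Necessarily $\varepsilon<r$, so we may assume that $W$ exceeds a large constant. Fix a finite $W'$ with $12A_3\le W'<W$. After a translation, $0\in\mathcal D$ and there is a polytope $P\subset\mathcal D\cap B(0,r)$ with $w(P)\ge W'$. Choose $z\in\mathcal D$ with $|z|=2r$, and set

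$$L_0=\tfrac23z+\tfrac16P,\qquad U=\bigcup_{1\le\lambda\le6/5}\lambda L_0 .$$

By convexity $U\subset\mathcal D$. Every point of $U$ has norm greater than $r$, and $L_0$ lies in the unit ball.

Identify $\operatorname{span}L_0$ with $\mathbb R^D$. Shrink $L_0$ by a factor of two about a relative interior point, obtaining $L$. Then $w(L)\ge W'/12$, and $U$ is a neighborhood of $\mathcal I\cdot L$ in $\mathbb R^D$. Moreover $D\ge w(L)^2\ge6$, as we may take $A_3\ge3$.

Let $K$ be the kernel of the map $\Psi$ in (5). Every rigid motion $g$ of $\mathbb R^D$ extends to $E$, and any two points at distance at most $\varepsilon$ lie in a copy of $\mathcal D$. Hence $K(g\,\cdot,g\,\cdot)$ satisfies (5a) on $\mathbb R^D$, and satisfies (5b) for $x=0$ and $y_i\in U$.

Both inequalities are linear in the kernel. They therefore survive averaging over orthogonal maps and over translations in a large ball. The averages are equicontinuous. Along a sequence of radii tending to infinity they converge to a continuous kernel $\bar K$ that is invariant under rigid motions. Bochner's theorem gives

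$$\bar K(x,y)=\int\Omega(s(x-y))\,dm(s)$$

for a probability measure $m$.

By (5b), the unit ball of the space associated with $\bar K$ contains a function $f$ that vanishes on $U$ and has $f(0)\ge1/\sqrt5$. This function has the form (9). With $S=c_1w(L)$, Proposition 1 gives

$$m((S,\infty))\ge(1/\sqrt5-1/30)^2>1/6 .$$

For $|v|=\varepsilon$, (5a) now implies

$$\frac18\ge\int\big(1-\Omega(sv)\big)\,dm(s)\ge\frac16\Big(1-\frac2{S^2\varepsilon^2}\Big).$$

Thus $S\varepsilon\le\sqrt8$, that is, $\varepsilon W'\lesssim r^2$. Let $W'$ increase to $W$. ∎

*Proof of Theorem 2(b):* By invariance it suffices to consider $\mathcal D$ itself and $x=0$. Put $y^*=y/|y|^2$, so that $|y^*-z^*|=|y-z|/(|y||z|)$. In $L^2(\sqrt{2\pi}\,\mathbb P\otimes du)$ define

$$\Phi_0(y)=|y|\,\mathbf 1_{\{0<u<Z_{y^*}\}},\qquad\Phi_0(0)=0 .$$

Symmetry of $Z$ gives $\sqrt{2\pi}\,\mathbb E\min(Z_a^+,Z_b^+)=\frac12(|a|+|b|-|a-b|)$. It follows that $\|\Phi_0(y)-\Phi_0(z)\|^2=|y-z|$.

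Let $y_1,\dots,y_N\in\mathcal D$ have norm at least $r$, and let $\chi$ be the indicator of $\{0<u<\max_iZ_{y_i^*}\}$. Then $\langle\chi,\Phi_0(y_i)\rangle=1$ for every $i$. By convexity $r^2y_i^*\in\mathcal D\cap B(0,r)$, so $\|\chi\|^2\le\sqrt{2\pi}\,W/r^2$. Every affine combination of the $\Phi_0(y_i)$ therefore has squared norm at least $r^2/(\sqrt{2\pi}\,W)$.

Lemma 1 with $a=2\gamma$ turns $\Phi_0$ into the Abel kernel. For this kernel and $\mathrm d(x,C)\ge r$, it gives

$$F_C(x)^2\ge\frac{2}{2+\sqrt{2\pi}}>\frac25 .$$

If instead $\mathrm d(x,C)\le\varepsilon=r^2/(5W)$, then $F_C(x)^2\le2\gamma\varepsilon=2/5$. ∎

### 4.3. Examples

**Example 1.** Let $\mathcal D$ be the simplex of probability vectors in Euclidean $\mathbb R^d$, $d\ge2$, and let $r=1/4$. Then $W\asymp\sqrt{\log d}$. The optimal ratio in Theorem 2 is of order $\sqrt{\log d}$, against $\sqrt d$ for the whole space.

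**Example 2.** Let $\mathcal D$ be the unit ball of the Sobolev space $H^s(\mathbb T^p)$, $s>0$, viewed in $L^2(\mathbb T^p)$, and let $r<1/2$. It is an ellipsoid with semi-axes of order $j^{-s/p}$. Its local width is finite exactly when these are square summable. Hence a kernel with the property of Theorem 2 exists if and only if $s>p/2$. Curves with one derivative meet this condition, while images with one derivative do not.

## 5. THE KERNEL MACHINE

The following kernels can be used directly in the algorithm of [3]. Each is optimal among all kernels, up to an absolute constant, in the setting indicated.

**Hilbert norm.** Use the Abel kernel with $\gamma=W(\mathcal D,r)/r^2$. On $\mathbb R^d$ this gives $\gamma\asymp\sqrt d/r$.

**Symmetric norms.** With $b=\|(1,\dots,1)\|_E$, the proof of Theorem 1(c) gives $\tau=1/2$ and

$$K(x,y)=\prod_{i=1}^d\varphi\Big(\frac{b|x_i-y_i|}{r}\Big),\qquad\varphi(t)=\Big((1-t)\cos\pi t+\frac{\sin\pi t}\pi\Big)\mathbf 1_{\{t\le1\}} .$$

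**The $\ell_1$ norm.** The kernel $e^{-\gamma|x-y|_1}$ listed in [3] is also optimal, with $\gamma=4d/r$. Indeed, as in random binning [17], it is the expectation of $\prod_i(1-|x_i-y_i|/\delta_i)_+$, where the $\delta_i$ are independent with density $\gamma^2te^{-\gamma t}$. By Markov's inequality, $\sum\delta_i\le r$ with probability at least $1/2$. On this event, points at distance at least $r$ have orthonormal features. Hence $F_C(x)^2\ge1/2$ when $\mathrm d(x,C)\ge r$. On the other hand, $F_C(x)^2\le1/4$ when $\mathrm d(x,C)\le r/(32d)$.

## 6. DISCUSSION

Representing all sets by affine subspaces has a cost that no feature map avoids. In dimension $d$, a fixed threshold loses a factor of order at least $\sqrt d$ between the perturbations it always tolerates and the anomalies it always detects. Within this limit, the Abel and $\ell_1$ kernels of [3, 4] are the best possible for their norms. For a convex domain in a Hilbert space, the loss is governed by the local Gaussian width.

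The lower bounds concern the limiting decision function and a threshold valid for all supports. They do not exclude better behavior on restricted classes, such as smooth manifolds, or with thresholds adapted to the support. Theorem 2(a) also requires the position of the domain to be unknown, whereas Theorem 1(a) allows the kernel to depend on the domain. We do not know whether a logarithmic factor is necessary in Theorem 1(b).

## APPENDIX: PROOF OF PROPOSITION 1

We first show that the high frequencies of $f$ are small away from a few exceptional points. Chaining then gives a point of $L$ far from these at many scales. Along the ray through this point, the solution of the wave equation with initial value $f$ stays small for a time of order $w(L)$. This controls the low frequencies of $f$ at the origin.

The propagation step is an argument from Bernstein–Beurling quasi-analyticity [18]. The construction of the nets is in the spirit of [19].

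Write $w=w(L)$, let $\operatorname{Av}$ denote the average over $\lambda\in\mathcal I$, and set

$$a(s)=(\mathbb E|H(s,\theta)|^2)^{1/2},\qquad h(y,S)=\operatorname{Av}\int_{s>S}|f_s(\lambda y)|\,dm(s).$$

### A.1. Exceptional Points

For even $k\ge2$ with $2k+2\le D$,

$$|\Omega(v)|\le(\sqrt k/|v|)^k.\tag{10}$$

To see this, project $\theta$ onto a subspace of dimension $2k+2$ containing $v$, and let $\varrho$ be the length of the projection. Its direction is uniform and independent of $\varrho$. Since the Bessel function $J_k$ is bounded by one, $|\Omega(v)|\le k!\,(2/|v|)^k\,\mathbb E\varrho^{-k}$.

A standard Gaussian vector $G$ in $\mathbb R^D$ is $\theta$ times the independent factor $|G|/\sqrt D$. By Jensen's inequality, $\mathbb E\varrho^{-k}$ is at most the corresponding Gaussian moment, $2^{-k/2}(k/2)!/k!$. This proves (10).

**Lemma 2.** *For $k$ as in (10) and $j\ge1$, there is $T_{k,j}\subset L$ with $\#T_{k,j}\le2e^{2kj}$ such that, for $y\in L$ and $S>0$,*

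$$S\,\mathrm d(y,T_{k,j})\ge e^{3j}\sqrt k\quad\Longrightarrow\quad h(y,S)\le e^{-kj}.$$

*Proof:* Consider $N$ pairs $(y_i,S_i)$, with $y_i\in L$, such that

$$h(y_i,S_i)>e^{-kj},\qquad\max(S_i,S_{i'})\,|y_i-y_{i'}|\ge e^{3j}\sqrt k\quad(i\ne i').$$

Fix $s$ and $\lambda$. By (10), the functions $e^{is\lambda\langle\theta,y_i\rangle}$ with $S_i<s$ have mutual scalar products at most $e^{-3kj}$ in modulus. Bounding the norm of their Gram matrix gives

$$\sum_{i:\,S_i<s}|f_s(\lambda y_i)|^2\le(1+Ne^{-3kj})\,a(s)^2 .$$

Integration and the Cauchy–Schwarz inequality yield $Ne^{-2kj}\le1+Ne^{-3kj}$, so $N\le2e^{2kj}$. Let $T_{k,j}$ consist of the points of a largest such family. A pair violating the conclusion could be added to this family. ∎

### A.2. Propagation of Smallness

**Lemma 3.** *There is $c_0\in(0,1)$ with the following property. Let $\sigma$ be a complex measure on $[0,\infty)$ of total variation at most one, and let $g(u)=\int\cos(us)\,d\sigma(s)$. Let $k\ge16$ be a power of two, and let $b>0$.*

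*(i) Suppose that $g$ vanishes near zero and that $|\sigma|((e^{9j}k/b,\infty))\le e^{-kj}$ for all $j\ge1$. Then $|g|\le e^{-k}$ on $[0,e^{-30}b]$.*

*(ii) Suppose that $|\sigma|((e^9k/b,\infty))\le e^{-k}$ and that $|g|\le e^{-k}$ on $[u_0-l,u_0]$, where $0<l\le e^{-9}b$. Then $|g|\le e^{-k/2}$ on $[u_0,u_0+c_0l]$.*

*Proof:* Put $S=e^9k/b$.

For (i), let $q=k/16$. The tail bounds give $\int s^q\,d|\sigma|\le S^q\sum_{j\ge0}e^{-7qj}\le2S^q$. By Taylor's formula, on the stated interval

$$|g(u)|\le2(Su)^q/q!\le(32e^{10}u/b)^q\le e^{-k}.$$

For (ii), consider the entire function $g_0(z)=\int_{s\le S}\cos(zs)\,d\sigma(s)$. It is bounded by $e^k$ on the disc $|z-u_0|\le l$, and by $2e^{-k}$ on the radius $[u_0-l,u_0]$.

In the disc slit along this radius, the harmonic measure of the slit tends to one at $u_0$. By scale invariance it is at least $7/8$ on $(u_0,u_0+c_0l]$, for an absolute $c_0$. The two-constants theorem gives $|g_0|\le2e^{-3k/4}$ there. Hence $|g|\le2e^{-3k/4}+e^{-k}\le e^{-k/2}$. ∎

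### A.3. Choice of a Point

For $y\in L$ and a bounded measurable function $\beta$ on $\mathcal I$, define

$$d\sigma_{y,\beta}(s)=\operatorname{Av}[\beta(\lambda)f_s(\lambda y)]\,dm(s),\qquad g_{y,\beta}(u)=\int\cos(us)\,d\sigma_{y,\beta}(s).$$

If $|\beta|\le1$, this measure has total variation at most one, and its tails are bounded by $h(y,\cdot)$.

The function $g_{y,\beta}$ vanishes near zero. Indeed, $\int\cos(us)f_s\,dm(s)$ is the convolution of $f$ with the distribution whose Fourier transform is $\cos(u|\xi|/\sqrt D)$. By the Paley–Wiener theorem, this distribution is supported in the ball of radius $|u|/\sqrt D$. Since $f$ vanishes near the compact set $\mathcal I\cdot L$, the claim follows.

**Lemma 4.** *If $A_3$ is large enough, there is $y'\in L$ such that $|g_{y',\beta}|\le e^{-cw^2}$ on $[0,cw]$ whenever $|\beta|\le1$.*

*Proof:* Let $k_0$ be the largest power of two with $A_4\sqrt{k_0}\le w$, where $A_4$ is chosen below. We take $A_3\ge4A_4$, so that $k_0\ge16$. A *level* is one of the integers $k_0,2k_0,4k_0,\dots$. Set $T_{k,1}=\emptyset$ when $2k+2>D$.

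*Step 1: nets.* Let $N_{k_0}$ consist of $T_{k_0,1}$ and one point of $L$. Suppose that $N_k$ is defined. For each $z\in N_k$ and $\rho\in\{2,1,\dots,2^{2-k}\}$, fix a maximal $\rho/8$-separated set $M(z,\rho)\subset L\cap B(z,\rho)$. Let $N_{2k}$ be the union of $N_k$, of $T_{2k,1}$, and of those $M(z,\rho)$ that have at most $e^{12k}$ points. By induction, $\#N_k\le e^{14k}$.

For $y\in L$ put $d_k=\mathrm d(y,N_k)$ and $b_k=\sqrt k\,d_k$. For sets of these cardinalities in the unit ball, the generic chaining upper bound [20, Chapter 2] reads

$$w\lesssim\sqrt{k_0}+\sup_{y\in L}\sum_kb_k.\tag{11}$$

If $d_k>2^{1-k}$, take a point $z\in N_k$ nearest to $y$, and the radius $\rho$ with $\rho/2<d_k\le\rho$. Call $k$ *rich* for $y$ if in addition $\#M(z,\rho)>e^{12k}$. Since $\#M(z,\rho)\le17^D$, every rich level satisfies $4k<D$, so Lemma 2 applies to it.

At a rich level $b_{2k}\le\sqrt2\,b_k$. At any other level the construction gives $b_{2k}\le b_k/2+\sqrt{2k}\,2^{1-k}$. Summing,

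$$\sum_kb_k\lesssim\sqrt{k_0}+\sum_{k\text{ rich}}b_k .$$

Write $R_k$ for the sum of $b_j$ over the rich levels $j\ge k$. If $A_4$ is large enough, (11) provides $y\in L$ with $R_{k_0}\gtrsim w$. Fix this point.

Let $n$ be the first rich level with $b_n\ge c_0R_{2n}$. It exists, because the last rich level qualifies. Then

$$R_n\le2b_n/c_0,\qquad b_k<c_0R_{2k}\quad\text{for rich }k<n.\tag{12}$$

*Step 2: a perturbation inside $L$.* Take the set $M(z,\rho)$ that makes $n$ rich, and shrink it toward $y$ by a factor of six. By convexity, we obtain more than $e^{12n}$ points of $L\cap B(y,d_n/2)$, with mutual distances at least $d_n/48$. Draw $z_1,z_2,\dots$ independently and uniformly from these points, and put

$$y'=(1-\eta)\sum_{j\ge1}\eta^{j-1}z_j,\qquad\eta=1/200 .$$

Then $y'\in L\cap B(y,d_n/2)$. Two sequences that first differ at position $j$ give points at distance at least

$$\eta^{j-1}\big((1-\eta)/48-\eta\big)d_n\ge2\eta^jd_n .$$

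An open ball of radius $\eta^jd_n$ therefore contains $y'$ with probability at most $e^{-12nj}$. Since $\sum_j2e^{2nj}e^{-12nj}<1$, we can fix $y'$ with $\mathrm d(y',T_{n,j})\ge\eta^jd_n$ for all $j\ge1$.

For $k\le n$ we also have $\mathrm d(y',T_{k,1})\ge d_k-d_n/2\ge d_k/2$. As $e^6>200$, Lemma 2 gives

$$h(y',e^{9j}n/b_n)\le e^{-nj}\quad(j\ge1),\qquad h(y',e^9k/b_k)\le e^{-k}\quad(k<n\text{ rich}).\tag{13}$$

*Step 3: descent through the levels.* Put $c_2=e^{-30}c_0/2$. We claim that, for each level $k\le n$,

$$|g_{y',\beta}|\le e^{-k/2}\quad\text{on }[0,c_2R_k].$$

For $k=n$ this follows from (12), (13) and Lemma 3(i). Assume the claim at level $2k$. If $k$ is not rich, then $R_k=R_{2k}$ and the claim follows. If $k$ is rich, apply Lemma 3(ii) with

$$b=b_k,\qquad u_0=c_2R_{2k},\qquad l=c_2b_k/c_0 .$$

Here $l\le e^{-9}b_k$, and $l\le u_0$ by (12). The interval grows by $c_0l=c_2b_k$, as required.

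The case $k=k_0$ proves the lemma, because $k_0\asymp w^2$ and $R_{k_0}\gtrsim w$. ∎

### A.4. Extrapolation to the Origin

Let $p=\lceil\eta_0w^2\rceil$, where $\eta_0>0$ will be a small absolute constant. Let $P_i$ be the orthonormal Legendre polynomials for $\operatorname{Av}$, and put $\beta=\sum_{i<p}P_i(0)P_i$. Then $\operatorname{Av}[\beta P]=P(0)$ for every polynomial $P$ of degree less than $p$. Moreover $|\beta|\le A^p$ on $\mathcal I$, for an absolute $A\ge2$. Write $\sigma=\sigma_{y',\beta}$.

Comparison with a Gaussian vector gives $\mathbb E\langle\theta,y'\rangle^{2p}\le(2p-1)!!\le p^p$. Thus the $p$-th derivative of $\lambda\mapsto f_s(\lambda y')$ is bounded by $a(s)(s\sqrt p)^p$. Set $S=\sqrt p/(6e^2A)$. For $s\le3S$, Taylor's formula at $\lambda=0$ gives

$$\big|\operatorname{Av}[\beta(\lambda)f_s(\lambda y')]-f_s(0)\big|\le a(s)\Big(\frac{2eAs}{\sqrt p}\Big)^p\le e^{-p}a(s).\tag{14}$$

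Let $u_1=cw$ be the endpoint in Lemma 4, and let $\zeta$ be a standard normal variable. We use the low-pass filter

$$\chi(s)=\mathbb P\big[\,|s+\sqrt{S/u_1}\,\zeta|\le2S\,\big]=\frac2\pi\int_0^\infty\cos(us)\,\frac{\sin2Su}{u}\,e^{-Su^2/(2u_1)}\,du .$$

It satisfies $1-\chi\le e^{-Su_1/2}$ on $[0,S]$ and $\chi\le e^{-Su_1/2}$ on $[3S,\infty)$. Split the integral at $u_1$ and apply Lemma 4 to $\beta/A^p$. Provided $Su_1\ge1$, this yields

$$\Big|\int\chi\,d\sigma\Big|\le A^p\big(2Su_1e^{-cw^2}+e^{-Su_1/2}\big).\tag{15}$$

Now write $f(0)=\int\chi f_s(0)\,dm+\int(1-\chi)f_s(0)\,dm$. By (14) and the bound on $\chi$, the first integral differs from $\int\chi\,d\sigma$ by at most $e^{-p}+(A^p+1)e^{-Su_1/2}$. By the Cauchy–Schwarz inequality, the second is at most $e^{-Su_1/2}+m((S,\infty))^{1/2}$ in modulus. Together with (15),

$$|f(0)|\le m((S,\infty))^{1/2}+e^{-p}+2Su_1A^pe^{-cw^2}+4A^pe^{-Su_1/2}.$$

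Here $A^p\le A\,e^{\eta_0w^2\log A}$, while $\sqrt{\eta_0}\,w^2\lesssim Su_1\lesssim w^2$. Fix $\eta_0$ so small that the last three terms decay exponentially in $w^2$. Then choose $A_3$ so large that $Su_1\ge1$ and the sum of these terms is at most $1/30$. Since $S\ge c_1w$ with $c_1=\sqrt{\eta_0}/(6e^2A)$, Proposition 1 follows. ∎
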